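\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[left=3cm,right=3cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\dd}{\mathrm{d}}

\title{Dynamic path analysis - A short proof of the path formula\\ for marginal hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a survival trial with repeatedly measured mediators, dynamic path analysis expresses the effect of treatment through products of regression coefficients along paths. Strohmaier and co-authors gave these products a causal meaning by showing that they add up to the change in the marginal hazard when the structural equations are shifted. Their proof, like a later derivation by the g-formula, first shows that the error terms stay independent among survivors. We give a proof that does without this step. After subtracting a constant from each covariate, the intervened population follows the original structural equations, and its hazard differs from the original one by a deterministic function. The probabilities of all surviving histories are therefore multiplied by the same number, and the theorem follows. The argument also applies when the errors are dependent.
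\end{abstract}

\section{Introduction}
Clinical survival trials often record biomarkers at a series of scheduled visits, and it is natural to ask how much of the treatment effect passes through them. Dynamic path analysis, introduced by \citet{fosen}, answers this question by combining linear regressions for the covariates with the additive hazard model of \citet{aalen89}. Effects are then computed by the path-tracing rules of \citet{wright}. Why these rules should apply is not obvious, since a biomarker is only measured in those who are still alive, and an intervention changes who they are.

\citet{strohmaier} settled the matter in Theorem 1 of their appendix: when constants are added to the structural equations, the marginal hazard changes by the corresponding sum over paths. Their proof rests on two lemmas, each obtained by a backward induction over ratios of conditional expectations. The first shows that the errors remain independent among survivors, and uses the innovation theorem to find the hazard in a chain of reduced filtrations. The second follows the distribution of each error among survivors under the intervention.

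For variables measured at baseline, it is a familiar device to take a non-random factor out of the survival function of an additive model; see \citet{lange}, \citet{collaps} and \citet{tchetgen}. The closest work for repeated measurements, and the simplest derivation we know of, is that of \citet[Sections 2.3--4.2]{aalen20}. They treat a baseline treatment and a hazard that depends on the latest mediator value, using the g-formula of \citet{robins}. They solve the structural equations for the errors, prove visit by visit that independence is preserved, and deduce a marginal linear model for each mediator. They then insert these models into the g-formula, take out the non-random factors, and show that the remaining sum over the errors does not depend on treatment. That framework is developed further by \citet{mogensen}, while \citet{keogh} express marginal hazards as ratios of nested expectations and evaluate them in a normal model.

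In this paper we prove the general theorem by a direct comparison of the two populations. Suppose that treatment is raised by $\varepsilon$, and that a mediator consequently rises by $b\varepsilon$. If we move the origins of the two measurement scales by $\varepsilon$ and $b\varepsilon$, the intervention disappears from the structural equations. All that is left of it is an extra term in the baseline hazard, and such a term favours no individual over another. The product form of the likelihood and the extraction of a non-random factor are shared with \citet{aalen20}. The simplification comes from moving the origins first, after which nothing needs to be known about how survival selects among individuals.

Section \ref{model} describes the model and Section \ref{causal} states the theorem. Section \ref{proofs} contains its proof, followed by a separate short proof of the companion result that regression coefficients are unaffected by survival. We end with a discussion in Section \ref{discussion}.

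\section{The statistical model}\label{model}
We work in the model of \citet[Appendix A]{strohmaier}. The distribution before intervention is denoted by $P$.

\subsection{Covariates}
Let $T>0$ be the event time and $N_t=I(T\le t)$. Fix times $0=t_0\le t_1\le\dots\le t_n<t_{n+1}=\infty$, where ties are allowed. The covariate $X_k$ is measured at $t_k$ in those with $T>t_k$, and $n_t$ is the number of covariates scheduled up to and including time $t$. Put
\[
b_k(x)=b_{k,0}+\sum_{j<k}b_{k,j}x_j .
\]
For $k=1,\dots,n$ we assume that, given $T>t_k$,
\begin{align}\label{sem}
X_k=b_k(X)+W_k,\qquad W_k\ci (X_1,\dots,X_{k-1}),\qquad W_k\sim F_k .
\end{align}
The error distributions $F_k$ have mean zero and are otherwise arbitrary, so a binary treatment is included. Since $T$ will have a hazard, it makes no difference whether we condition on $T>t_k$ or on $T\ge t_k$.

\subsection{Additive hazards}
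Given the history of $N$ and of the covariates measured so far, the hazard at time $s$ is
\begin{align}\label{haz}
\alpha_s(X)=\beta^0_s+\beta_s^\intercal J_sX .
\end{align}
Here $\beta^0_s$, the vector $\beta_s$ and the matrix $J_s$ are deterministic, and $J_s$ vanishes outside its upper left $n_s\times n_s$ block. Thus $\alpha_s(X)$ involves only $X_1,\dots,X_{n_s}$. As usual, $\beta^0_s$ and $\beta_s^\intercal J_s$ are integrable up to the times considered, so that the cumulative regression functions exist.

No new covariate arrives between two visits, so \eqref{haz} says that, for $k=0,\dots,n$,
\begin{align}\label{surv}
P(T>v\mid X_1,\dots,X_k,\,T>t_k)=\exp\Big(-\int_{t_k}^v\alpha_s(X)\,\dd s\Big),\qquad t_k\le v\le t_{k+1}.
\end{align}
(If hazards are defined through martingales, taking conditional expectations shows that the left-hand side $G(v)$ solves $G(v)=1-\int_{t_k}^v\alpha_s(X)G(s)\,\dd s$, which gives \eqref{surv}.) The marginal hazard is
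\[
\alpha^0_t=-\frac{\dd}{\dd t}\log P(T>t).
\]

\subsection{Regression among survivors}
The next result is Proposition 1 of \citet{strohmaier}, with the intercept written out, together with their independence statement. It explains why the $b_{k,j}$ can be estimated from any later risk set. We include it for completeness and do not use it to prove the theorem.

\begin{prop}\label{prop}
Given $T>t$, the errors $W_1,\dots,W_{n_t}$ are independent, and for $k\le n_t$,
\[
E[X_k\mid X_1,\dots,X_{k-1},\,T>t]=b_k(X)+E[W_k\mid T>t].
\]
\end{prop}

\section{Causal inference}\label{causal}
\subsection{Causal validity}\label{validity}
Let $V=(V_1,\dots,V_n)$ be a vector of constants. In a causal model, the intervention $V$ replaces each function $b_k$ by $b_k+V_k$ and changes nothing else. Under the resulting distribution $\tilde P$ the hazard is still \eqref{haz}, and given $T>t_k$,
\begin{align}\label{semV}
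X_k=b_k(X)+V_k+W_k,\qquad W_k\ci (X_1,\dots,X_{k-1}),\qquad W_k\sim F_k .
\end{align}
Each covariate receives its own shift and inherits those of its predecessors. We therefore define the accumulated shifts $d=(d_1,\dots,d_n)^\intercal$ recursively by
\begin{align}\label{shift}
d_k=V_k+\sum_{j<k}b_{k,j}d_j .
\end{align}

\begin{thm}[\citealp{strohmaier}]\label{main}
The marginal hazards $\alpha^0_t$ under $P$ and $\tilde\alpha^0_t$ under $\tilde P$ satisfy
\begin{align}\label{effect}
\tilde\alpha^0_t-\alpha^0_t=\beta_t^\intercal J_t\,d
=\sum_i(\beta_t^\intercal J_t)_iV_i+\sum_i\sum_{l>i}(\beta_t^\intercal J_t)_l\sum_p b_{i_r,i_{r-1}}\cdots b_{i_2,i_1}V_i ,
\end{align}
where $p$ runs through all paths $i=i_1<i_2<\dots<i_r=l$.
\end{thm}

One point in \eqref{semV} deserves comment. The definition of a causal model in \citet{strohmaier} does not say explicitly that the $F_k$ are kept fixed. It is used in this sense in the proof of their Lemma 2, where an expectation under $\tilde P$ at the time of a measurement is rewritten as an expectation of the shifted error under $P$. The theorem would be false if only the means and the independence of the errors were kept. To see this, take $V=0$, two independent baseline covariates that are uniform on $[-a,a]$, and the hazard $1+X_2$. Then $b_1=b_2=0$ for every $a\in(0,1]$, but the survival function $e^{-t}\sinh(at)/(at)$ depends on $a$.

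\subsection{Direct and indirect effects}
Fix $i$, and let all components of $V$ not mentioned below be zero. The total effect of raising $X_i$ by $\varepsilon$ corresponds to $V_i=\varepsilon$. If we also put $V_k=-b_{k,i}\varepsilon$ for $k>i$, then \eqref{shift} gives $d_i=\varepsilon$ and $d_k=0$ for $k\ne i$. This yields the direct effect $(\beta_t^\intercal J_t)_i\,\varepsilon$. The indirect effect is obtained by leaving $X_i$ alone and putting $V_k=b_{k,i}\varepsilon$ for $k>i$. As \eqref{effect} is linear in $V$, the direct and indirect effects add up to the total effect.

\section{Proofs}\label{proofs}
Fix $t$. In events involving $T>t$, covariate and error vectors are restricted to their first $n_t$ components, all of which have then been measured.

\begin{proof}[Proof of Theorem \ref{main}]
Let $Q_k(\dd x_k\mid x)$ be the distribution of $b_k(x)+W_k$ when $W_k\sim F_k$. An individual alive at $t$ has survived to $t_1$, received a value of $X_1$, survived to $t_2$, and so on, and has finally survived from $t_{n_t}$ to $t$. Multiplying the conditional probabilities \eqref{sem} and \eqref{surv} of these steps gives
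\begin{align}\label{product}
P(T>t,\ X\in\dd x)=\exp\Big(-\int_0^t\alpha_s(x)\,\dd s\Big)\prod_{k\le n_t}Q_k(\dd x_k\mid x).
\end{align}
Put $X^*=X-d$ and $\delta_s=\beta_s^\intercal J_s\,d$. Subtracting \eqref{shift} from \eqref{semV}, and using \eqref{haz}, we find that under $\tilde P$
\begin{align}\label{key}
X^*_k=b_k(X^*)+W_k,\qquad \alpha_s(X)=\alpha_s(X^*)+\delta_s .
\end{align}
So \eqref{product} holds for $X^*$ under $\tilde P$, with the same $Q_k$ and with $\alpha_s(x)+\delta_s$ in place of $\alpha_s(x)$. That is,
\begin{align}\label{ratio}
\tilde P(T>t,\ X^*\in\dd x)=\exp\Big(-\int_0^t\delta_s\,\dd s\Big)\,P(T>t,\ X\in\dd x).
\end{align}
Integrating over $x$ and applying $-\frac{\dd}{\dd t}\log$ gives $\tilde\alpha^0_t=\alpha^0_t+\delta_t$, the first equality in \eqref{effect}. The second follows because repeated substitution in \eqref{shift} gives $d_l=V_l+\sum_{i<l}\sum_p b_{i_r,i_{r-1}}\cdots b_{i_2,i_1}V_i$.
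\end{proof}

A hazard is only determined for almost every $t$. For the version $\alpha^0_t=E[\alpha_t(X)\mid T>t]$ used by \citet{strohmaier}, the identity holds at every $t$. Indeed, normalising \eqref{ratio} shows that $X^*$ under $\tilde P$ and $X$ under $P$ have the same distribution given $T>t$, so $E_{\tilde P}[\alpha_t(X)\mid T>t]=E_P[\alpha_t(X)\mid T>t]+\delta_t$.

\begin{proof}[Proof of Proposition \ref{prop}]
The equations $w_k=x_k-b_k(x)$, $k\le n_t$, define an affine bijection. Hence $\int_0^t\alpha_s(x)\,\dd s=c_0+\sum_{k\le n_t}c_kw_k$ for constants $c_k$ that depend on $t$, and \eqref{product} becomes
\[
P(T>t,\ W\in\dd w)=e^{-c_0}\prod_{k\le n_t}e^{-c_kw_k}F_k(\dd w_k).
\]
This is a product measure, as in the baseline case of \citet[Section 3.1]{strohmaier}, so the errors are independent given $T>t$. Since $X_1,\dots,X_{k-1}$ are functions of $W_1,\dots,W_{k-1}$, the regression formula follows by taking conditional expectations in $X_k=b_k(X)+W_k$.
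\end{proof}

\section{Discussion}\label{discussion}
The proof of Theorem \ref{main} consists of the multiplication rule for conditional probabilities and the subtraction in \eqref{key}. It needs neither of the two inductive lemmas of \citet{strohmaier}, nor the innovation theorem. Compared with \citet{aalen20}, it dispenses with solving the equations for the errors, with the preservation of independence, and with the marginal models for the mediators. It also covers arbitrary shifts and hazards that depend on the whole covariate history.

Independence is not used in disguise, because the proof works without it. Let $F_k$ depend on $W_1,\dots,W_{k-1}$, and let the baseline hazard $\beta^0_s$ depend on $W_1,\dots,W_{n_s}$, in any way that is the same before and after the intervention. By the first identity in \eqref{key}, the errors are the same functions of $X^*$ under $\tilde P$ as they are of $X$ under $P$. The two populations therefore again share the kernels $Q_k$ and have hazards that differ by $\delta_s$, so \eqref{ratio} and \eqref{effect} remain true. Proposition \ref{prop} generally fails in this larger model, and the structural coefficients need no longer be recoverable by ordinary regression.

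The two results thus play different roles in dynamic path analysis. Independence among survivors justifies estimating the coefficients from the risk sets. The interpretation of their products as effects on the marginal hazard rests only on the fact that a common translation of the covariates adds the same amount to everyone's hazard.

\begin{thebibliography}{99}

\bibitem[Aalen(1989)]{aalen89}
Aalen, O.~O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine}, 8:907--925.

\bibitem[Aalen et~al.(2020)]{aalen20}
Aalen, O.~O., Stensrud, M.~J., Didelez, V., Daniel, R., R{\o}ysland, K., and Strohmaier, S. (2020). Time-dependent mediators in survival analysis: Modeling direct and indirect effects with the additive hazards model. \emph{Biometrical Journal}, 62:532--549. Section numbers refer to arXiv:2011.13415.

\bibitem[Fosen et~al.(2006)]{fosen}
Fosen, J., Ferkingstad, E., Borgan, {\O}., and Aalen, O.~O. (2006). Dynamic path analysis -- a new approach to analyzing time-dependent covariates. \emph{Lifetime Data Analysis}, 12:143--167.

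\bibitem[Keogh et~al.(2020)]{keogh}
Keogh, R.~H., Seaman, S.~R., Gran, J.~M., and Vansteelandt, S. (2020). Simulating longitudinal data from marginal structural models using the additive hazard model. arXiv:2002.03678.

\bibitem[Lange and Hansen(2011)]{lange}
Lange, T. and Hansen, J.~V. (2011). Direct and indirect effects in a survival context. \emph{Epidemiology}, 22:575--581.

\bibitem[Martinussen and Vansteelandt(2013)]{collaps}
Martinussen, T. and Vansteelandt, S. (2013). On collapsibility and confounding bias in Cox and Aalen regression models. \emph{Lifetime Data Analysis}, 19:279--296.

\bibitem[Mogensen et~al.(2023)]{mogensen}
Mogensen, S.~W., Aalen, O.~O., and Strohmaier, S. (2023). Time-dependent mediators in survival analysis: Graphical representation of causal assumptions. arXiv:2310.04709.

\bibitem[Robins(1986)]{robins}
Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period -- application to control of the healthy worker survivor effect. \emph{Mathematical Modelling}, 7:1393--1512.

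\bibitem[Strohmaier et~al.(2015)]{strohmaier}
Strohmaier, S., R{\o}ysland, K., Hoff, R., Borgan, {\O}., Pedersen, T.~R., and Aalen, O.~O. (2015). Dynamic path analysis -- A useful tool to investigate mediation processes in clinical survival trials. arXiv:1504.06506.

\bibitem[Tchetgen~Tchetgen et~al.(2015)]{tchetgen}
Tchetgen~Tchetgen, E.~J., Walter, S., Vansteelandt, S., Martinussen, T., and Glymour, M. (2015). Instrumental variable estimation in a survival context. \emph{Epidemiology}, 26:402--410.

\bibitem[Wright(1934)]{wright}
Wright, S. (1934). The method of path coefficients. \emph{Annals of Mathematical Statistics}, 5:161--215.

\end{thebibliography}
\end{document}
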